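# Bundle EXTRA for Non-smooth Decentralized Optimization: Two Cuts and No Null Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundle EXTRA replaces the linearization in EXTRA with a bundle model. Such models were invented for non-smooth functions, yet the method is known to converge only on smooth ones, and it has none of the null steps on which non-smooth bundle theory relies. We ask whether it needs smoothness at all. Its existing bounded-memory models can cycle for every step-size. We show that one change to its two-cut model, averaging the aggregate cut over time, gives an $O(k^{-1/3})$ rate on non-smooth problems with a constant step-size. The same rate holds when all cuts are stored, and an explicit example shows that storing all cuts does no better. Adding a vanishing pull toward the initial point yields the optimal order $O(k^{-1/2})$, still with two cuts, one subgradient and one communication per iteration.

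## I. Introduction

In decentralized optimization, agents minimize the sum of their private objective functions by communicating with their neighbors. For smooth objectives, EXTRA [2] converges exactly with a constant step-size. Many applications, however, involve non-smooth objectives for which only values and subgradients are available.

For such objectives, decentralized subgradient methods [3], [4] need step-sizes that vanish or depend on the target accuracy, and a recent Polyak-type method also forces its step-size to decay [5]. The proximal version of EXTRA [6] allows a constant step-size but needs exact proximal maps. The methods in [7], [8] approximate these maps by inner loops.

In centralized optimization, the proximal bundle method needs none of this. For any constant step-size, it minimizes a Lipschitz convex function to accuracy $\epsilon$ in $O(\epsilon^{-3})$ iterations [9], [10], and variants that use $\epsilon$ as an input need only $O(\epsilon^{-2})$ [11], [12]. These results rely on *null steps*: the proximal center stays fixed until a test on the whole objective is passed. No agent in a network can evaluate this test by itself.

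Liu et al. [1] recently proposed bundle EXTRA, in which each agent maintains its own bundle model and moves at every iteration. They proved an $O(1/k)$ rate for smooth objectives. In this paper, we ask whether local models alone, with no test, can also handle non-smooth objectives. The contributions are as follows:

1. We introduce an *averaged two-cut model*. With this model, or with all cuts stored, bundle EXTRA has a dimension-free $O(k^{-1/3})$ rate on non-smooth problems with a bounded solution set. For Lipschitz objectives, every constant step-size is allowed.
2. We prove a matching lower bound for the model that stores all cuts. We also show that the bounded-memory models of [1] can cycle.
3. When all cuts are stored, we show that the last iterate approaches the solution set, and does so linearly for piecewise linear objectives.
4. We give an anchored variant with the optimal order $O(k^{-1/2})$ and no additional communication.

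Section II states the problem and reviews bundle EXTRA. Section III develops the new model, and Section IV analyses convergence. Section V presents worst-case examples, and Section VI concludes the paper.

**Notations and definitions.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, and $\|\mathbf x\|_A^2=\langle\mathbf x,A\mathbf x\rangle$ for $A\succeq0$. The pseudoinverse of $A$ is $A^\dagger$, the all-one vector is $\mathbf 1$, and the $j$th unit vector is $e_j$. Bold letters such as $\mathbf x$ denote $n\times d$ matrices with rows $x_i^T$. For local functions $h_1,\dots,h_n$, we write $h(\mathbf x)=\sum_ih_i(x_i)$.

## II. Consensus Optimization and Bundle EXTRA

### A. Consensus optimization

A connected undirected network of $n$ agents solves
$$
\min_{\mathbf x}\ f(\mathbf x)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad x_1=\dots=x_n. \tag{1}
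$$

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex. There are $M,L\ge0$ such that, for all $x,y$ and $g\in\partial f_i(x)$,
$$
f_i(y)\le f_i(x)+\langle g,y-x\rangle+M\|y-x\|+\tfrac L2\|y-x\|^2 .
$$

**Assumption 2.** Problem (1) has an optimal solution $\mathbf x^\star$, with value $f^\star$.

**Assumption 3.** The mixing matrix $\tilde W$ is symmetric, and $\tilde w_{ij}=0$ for distinct non-neighbors $i,j$. Moreover, $0\prec\tilde W\preceq I$ and $\operatorname{Null}(I-\tilde W)=\operatorname{span}(\mathbf 1)$.

Assumption 1 is a hybrid condition of the kind used in [12]. It covers the sum of an $L$-smooth and an $(M/2)$-Lipschitz convex function, and [1] treats the case $M=0$. Assumption 3 holds for $\tilde W=(I+W)/2$ with Metropolis weights $W$. We let $\lambda=\lambda_{\min}(\tilde W)$ and let $\sigma$ be the smallest positive eigenvalue of $I-\tilde W$, with $\sigma=1$ if $n=1$.

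### B. Bundle EXTRA

At iteration $k$, agent $i$ obtains $g_i^k\in\partial f_i(x_i^k)$ and forms the cut
$$\ell_i^k(x)=f_i(x_i^k)+\langle g_i^k,x-x_i^k\rangle .$$
It then chooses a model $\tilde f_i^k$ as follows.

**Assumption 4.** Each $\tilde f_i^k$ is convex and $\ell_i^k\le\tilde f_i^k\le f_i$.

Starting from $\mathbf q^0=\frac1\alpha(I-\tilde W)\mathbf x^0$, consider the updates
$$
\mathbf x^{k+1}=\arg\min_{\mathbf x}\ \tilde f^k(\mathbf x)+\langle\mathbf q^k,\mathbf x\rangle+\tfrac1{2\alpha}\|\mathbf x-\tilde W\hat{\mathbf x}^k\|^2, \tag{2}
$$
$$
\mathbf q^{k+1}=\mathbf q^k+\tfrac1\alpha(I-\tilde W)\mathbf x^{k+1}. \tag{3}
$$
Bundle EXTRA [1] is the case $\hat{\mathbf x}^k=\mathbf x^k$.

## III. Algorithm Development

For $k\ge1$, the optimality condition of (2) gives
$$
\mathbf s^k:=\tfrac1\alpha(\tilde W\hat{\mathbf x}^{k-1}-\mathbf x^k)-\mathbf q^{k-1}\in\partial\tilde f^{k-1}(\mathbf x^k).
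$$
Agent $i$ therefore knows the *aggregate cut* [13]
$$
a_i^k(x)=\tilde f_i^{k-1}(x_i^k)+\langle s_i^k,x-x_i^k\rangle ,
$$
which satisfies $a_i^k\le\tilde f_i^{k-1}\le f_i$.

In bundle EXTRA, $\sum_is_i^k=\frac1\alpha\sum_i(x_i^{k-1}-x_i^k)$, which telescopes. If all agents average their aggregate cuts with the same weights, the averaged slopes thus nearly cancel. The averaged cuts then form an approximate lower bound on $f^\star$ that is shared among the agents without ever being communicated.

Call a sequence $\{m_k\}_{k\ge1}$ *admissible* if it is concave and nondecreasing, with $m_1=1$ and $m_k\le k$. Let $\tau_k=m_k/k$ and define the *averaged cut*
$$
b_i^1=a_i^1,\qquad b_i^k=(1-\tau_k)b_i^{k-1}+\tau_ka_i^k\quad(k\ge2). \tag{4}
$$

**Assumption 5.** For all $i$ and $k\ge1$, $\tilde f_i^k\ge b_i^k$.

We also study *anchored bundle EXTRA*, which uses $\hat{\mathbf x}^0=\mathbf x^0$ and, for $k\ge2$,
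$$
\hat{\mathbf x}^{k-1}=\kappa_k\mathbf x^{k-1}+(1-\kappa_k)\mathbf x^0,\qquad
\kappa_k=\frac{(1-\tau_k)\tau_{k-1}}{\tau_k}=\frac{k-m_k}{k-1}\cdot\frac{m_{k-1}}{m_k}\in[0,1]. \tag{5}
$$
This only requires agent $i$ to remember row $i$ of $\tilde W\mathbf x^0$.

> **Algorithm 1: Bundle EXTRA with averaged cuts**
>
> The agents agree on $\alpha$ and $\{m_k\}$, exchange $x_i^0$, and compute $q_i^0$. For $k=0,1,\dots$, each agent $i$:
> 1. evaluates $\ell_i^k$ and builds $\tilde f_i^k$ satisfying Assumptions 4 and 5;
> 2. computes $x_i^{k+1}$ by (2) and sends it to its neighbors;
> 3. computes $q_i^{k+1}$ by (3) and $b_i^{k+1}$ by (4).

### A. Candidates of $\tilde f_i^k$

1. **Averaged two-cut model:** Set $\tilde f_i^0=\ell_i^0$ and
$$\tilde f_i^k=\max\{\ell_i^k,\ b_i^k\}. \tag{6}$$
This lies between two models of [1]. Taking $\tau_k\equiv1$ would give the two-cut model, whereas freezing $b_i^k$ at a constant would give the Polyak model.

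2. **Nested models:** These satisfy Assumption 4 and $\tilde f_i^{k+1}\ge\tilde f_i^k$. The main example is the *full cutting-plane model* $\tilde f_i^k=\max_{t\le k}\ell_i^t$. Since $a_i^t\le\tilde f_i^{t-1}\le\tilde f_i^k$ for $t\le k$, a nested model satisfies Assumption 5 for every admissible sequence at once. The cut $b_i^k$ need not be computed.

**Remark 1.** For $n=1$, bundle EXTRA with all cuts is the proximal cutting-plane method of [14, Sec. 5.3], where finite termination is shown for polyhedral functions. Ouorou [15] studies momentum versions whose bounds contain the accumulated model errors. The non-smooth decentralized bundle method of [16] has no convergence analysis, as reported in [1]. The method of [17] keeps the non-smooth term exact in its subproblems and solves a penalized problem. Cuts are averaged with prescribed weights in [12], but there the center is held fixed by null steps.

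### B. Subproblem in the primal update (2)

With model (6), the update has a closed form. Drop the indices, and let $y$ be row $i$ of $\tilde W\hat{\mathbf x}^k-\alpha\mathbf q^k$ minus $\alpha\nabla b$. Then
$$
x^+=y-\alpha\theta(g-\nabla b),\qquad a^+=(1-\theta)b+\theta\ell,
$$
where $\theta$ is the projection of $(\ell(y)-b(y))/(\alpha\|g-\nabla b\|^2)$ onto $[0,1]$. If $g=\nabla b$, then $\theta\in\{0,1\}$ selects the larger cut. The cost is $O(d)$ operations.

## IV. Convergence Analysis

Let $\mathcal R$ be the space of $n\times d$ matrices whose rows sum to zero. It contains every $\mathbf q^k$. A *KKT pair* consists of an optimal $\mathbf x^\star$ and a $\mathbf q^\star\in\mathcal R$ with $-\mathbf q^\star\in\partial f(\mathbf x^\star)$. Such a pair exists by the subdifferential sum rule, and we fix one. Define
$$
G(\mathbf x)=f(\mathbf x)+\langle\mathbf q^\star,\mathbf x\rangle-f^\star\ge0,\qquad
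\Phi(\mathbf x)=G(\mathbf x)+\tfrac1{2\alpha}\|\mathbf x\|_{I-\tilde W}^2 .
$$
The residual $\Phi$ vanishes exactly at the solutions of (1). We bound the larger quantity
$$
\Phi_k=G(\mathbf x^k)+\tfrac{m_k}{2\alpha}\|\mathbf x^k\|^2_{I-\tilde W}.
$$
Throughout, we assume
$$
\rho:=\lambda-\alpha L>0,\qquad\text{and set}\qquad\Gamma=\frac{\alpha nM^2}{2\rho}. \tag{7}
$$
This is the strict form of the step-size condition in [1]. It does not involve $M$, and it holds for every $\alpha>0$ when $L=0$.

We use the norms $\|\mathbf x\|_{\rm p}^2=\frac1\alpha\|\mathbf x\|_{\tilde W}^2$ and, on $\mathcal R$, $\|\mathbf q\|_{\rm d}^2=\alpha\|\mathbf q\|^2_{(I-\tilde W)^\dagger}$, together with their inner products. Let
$$V_k=\tfrac12\|\mathbf x^k-\mathbf x^\star\|_{\rm p}^2+\tfrac12\|\mathbf q^k-\mathbf q^\star\|_{\rm d}^2 .$$
If the solution set is bounded, then the convex function $\Phi$ has bounded sublevel sets. In this case we define
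$$
D=\max\{\|\mathbf x-\mathbf x^\star\|:\Phi(\mathbf x)\le\Gamma\},\qquad
R^2=\max\Big\{2V_0,\ \frac{D^2}\alpha+\frac{32\Gamma}{\sigma\rho}\Big\}.
$$

**Theorem 1.** *Suppose that Assumptions 1–5 and (7) hold with $m_k=1+\beta(k^{1/3}-1)$ for some $\beta\in(0,1]$, and that the solution set is bounded. Then bundle EXTRA satisfies, for all $N\ge1$,*
$$
\frac1N\sum_{k=1}^N\Phi_k\le\frac{5R^2}N+\frac{7\beta^2R^2+2\Gamma/\beta}{N^{1/3}}. \tag{8}
$$
*For nested models,*
$$
\frac1N\sum_{k=1}^N\Phi(\mathbf x^k)\le\frac{5R^2}N+9\Big(\frac{\Gamma^2R^2}N\Big)^{1/3}. \tag{9}
$$

*Proof.* See Appendix B. ∎

The choice $\beta=1$, that is, $\tau_k=k^{-2/3}$, needs no problem constants. Two local cuts thus give the order $\epsilon^{-3}$ that [9], [10] obtain with a centralized descent test. Since (6) satisfies Assumption 4, the same algorithm also keeps the $O(1/k)$ guarantee of [1] on smooth problems.

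Nested models have further properties.

**Theorem 2.** *Suppose that Assumptions 1–4 and (7) hold, the solution set is bounded, and the models are nested. Then bundle EXTRA satisfies the following.*

*(a) The distance from $(\mathbf x^k,\mathbf q^k)$ to the set of KKT pairs tends to zero.*

*(b) If each $f_i$ is a maximum of finitely many affine functions and each $\ell_i^k$ is one of them, then this distance eventually decreases at a linear rate.*

*(c) If each $\nabla f_i$ is Hölder continuous with exponent $\nu\in(0,1)$, then Assumption 1 and (7) can be met for every $\alpha>0$, and $\frac1N\sum_{k=1}^N\Phi(\mathbf x^k)=O(N^{-(1+\nu)/(3-\nu)})$.*

*Proof.* See Appendix C. ∎

The exponent in (c) is the one proved in [11] for the classical method with null steps.

Section V shows that (9) is tight. Anchoring removes this barrier, together with the need for a bounded solution set.

**Theorem 3.** *Suppose that Assumptions 1–5 and (7) hold with $m_k=\sqrt k$. Then anchored bundle EXTRA satisfies, for all $N\ge1$,*
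$$
\frac1N\sum_{k=1}^N\Phi_k\le\frac{\|\mathbf q^0-\mathbf q^\star\|_{\rm d}^2}{2N}+\frac{\|\mathbf x^0-\mathbf x^\star\|_{\rm p}^2+4\Gamma}{2\sqrt N}. \tag{10}
$$

*Proof.* See Appendix D. ∎

The spectral gap $\sigma$ enters (10) only through the $O(1/N)$ term. The order $N^{-1/2}$ is optimal for subgradient methods, even when $n=1$ [18, Sec. 3.2.1]. The pull toward $\mathbf x^0$ is borrowed from Halpern's iteration [19], and the telescoping in Appendix D follows that of dual averaging [20].

**Corollary 1.** *Let $x_{\rm av}^k=\frac1n\sum_ix_i^k$. The mean of $\sum_if_i(x_{\rm av}^k)-f^\star$ over $1\le k\le N$ is $O(N^{-1/3})$ under the conditions of Theorem 1, and $O(N^{-1/2})$ under those of Theorem 3.*

*Proof.* Let $\mathbf y=\mathbf 1(x^k_{\rm av})^T$ and $t=\|\mathbf y-\mathbf x^k\|$, so that $\sigma t^2\le\|\mathbf x^k\|^2_{I-\tilde W}$. Assumption 1 gives
$$G(\mathbf y)+G(2\mathbf x^k-\mathbf y)\le2G(\mathbf x^k)+2\sqrt nMt+Lt^2 .$$
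We have $G\ge0$, $L\le1/\alpha$ and $2\sqrt nMt\le\frac{m_k}{2\alpha}t^2+\frac{4\Gamma}{m_k}$. Hence
$$f(\mathbf y)-f^\star=G(\mathbf y)\le3\Phi_k/\sigma+4\Gamma/m_k.$$
Averaging over $k$ gives the result. ∎

## V. Worst-Case Examples

In both examples, all agents have the same objective $\varphi$, the same subgradient oracle and the same initial point. On any network we then have $\mathbf q^k=0$, and every agent in bundle EXTRA follows
$$
x^{k}-x^{k+1}\in\alpha\,\partial\tilde\varphi^k(x^{k+1}), \tag{11}
$$
where $\tilde\varphi^k$ is its model. This inclusion determines $x^{k+1}$ uniquely.

The first example shows that Assumption 5 cannot simply be dropped.

**Proposition 1.** *Let $\alpha>0$, $d\ge2$, $\varphi(x)=\|x\|_\infty$ and $x^0=\frac\alpha2\mathbf 1$. There is a subgradient oracle such that $\varphi(x^k)=\alpha/2$ for all $k$ whenever*
$$
\ell^k\le\tilde\varphi^k\le\max\Big\{-\tfrac\alpha2,\ \max_{\max(0,k-d+1)\le t\le k}\ell^t\Big\}.
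$$

*Proof.* Define $x^{k+1}$ from $x^k$ by flipping the sign of coordinate $j=1+(k\bmod d)$. These points form a cycle of $2d$ distinct points. At $x^k$, let the oracle return $g^k=\operatorname{sign}(x_j^k)e_j$. Then $x^{k+1}=x^k-\alpha g^k$ and $\ell^k(x)=\langle g^k,x\rangle$.

For $k-d<t\le k$, the coordinate used by $g^t$ flips exactly once between $x^t$ and $x^{k+1}$, so $\ell^t(x^{k+1})=-\alpha/2$. Hence $\tilde\varphi^k(x^{k+1})=\ell^k(x^{k+1})$. This gives $g^k\in\partial\tilde\varphi^k(x^{k+1})$, which is (11). ∎

The proposition covers any sliding window of at most $d$ cuts, the Polyak model with a lower bound of at most $-\alpha/2$, and their combination. It also covers the two-cut model $\max\{\ell^k,a^k\}$, because $a^k=\ell^{k-1}$ along the cycle.

The second example concerns unlimited memory.

**Theorem 4.** *Let $\alpha=1$, and let $S\ge1$ and $P\ge2$ be integers. There exist a dimension $d$, a $\sqrt2$-Lipschitz convex function $\varphi$ on $\mathbb R^d$, a subgradient oracle, and a point $x^0$ within distance $2$ of a minimizer, such that:*

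*(a) $\varphi(x)\ge\|x\|-\sqrt{S+1}$ for all $x$, and $0\le\min\varphi\le1/4$;*

*(b) with the full cutting-plane model and $N=4SP^3$, every $x\in\operatorname{span}\{x^0,\dots,x^N\}$ satisfies*
$$
\varphi(x)-\min\varphi\ge\frac1{4P}=\Big(\frac S{16N}\Big)^{1/3}.
$$

*Proof.* See Appendix E. ∎

For $n=1$, this example has $L=0$, $M=2\sqrt2$, $\Gamma=4$ and, by (a), $R^2=O(S)$. It therefore matches (9) up to an absolute constant. Other values of $\alpha$ and $M$ follow by replacing $\varphi$ with $A\varphi(\cdot/B)$, where $B^2/A=\alpha$. The example also shows that averaging the iterates does not help, and that $D$ cannot be replaced by the initial distance to a solution.

## VI. Conclusion

Bundle EXTRA needs neither smoothness nor null steps, provided that each agent retains a running average of its aggregate cuts. Two cuts then achieve the order $k^{-1/3}$, which is the exact worst-case order of the full cutting-plane model, and anchoring improves it to $k^{-1/2}$. We have not settled whether the last iterate converges under the averaged two-cut model, or whether some other local model attains $k^{-1/2}$ without anchoring.

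## Appendix: Proofs of Theorems 1–4

### A. Basic estimates

We repeatedly use $2\langle u-v,u-w\rangle=\|u-v\|^2+\|u-w\|^2-\|v-w\|^2$. For $k\ge1$, define
$$
\Delta^k=\mathbf x^k-\mathbf x^{k-1},\qquad\mathbf r^k=\mathbf x^k-\hat{\mathbf x}^{k-1},\qquad\varepsilon_k=f(\mathbf x^k)-\tilde f^{k-1}(\mathbf x^k)\ge0 .
$$
Whenever $\tilde f^{k-1}\ge\ell^j$, Assumption 1 gives
$$
\varepsilon_k\le\sqrt nM\|\mathbf x^k-\mathbf x^j\|+\tfrac L2\|\mathbf x^k-\mathbf x^j\|^2. \tag{12}
$$
Take $j=k-1$. For every $m\ge1$ we have $m\lambda-\alpha L\ge m\rho$, so
$$
\varepsilon_k-\tfrac m2\|\Delta^k\|_{\rm p}^2\le\sqrt nM\|\Delta^k\|-\tfrac{m\rho}{2\alpha}\|\Delta^k\|^2\le\frac\Gamma m. \tag{13}
$$
By (3), for every $\mathbf v\in\mathcal R$,
$$
\langle\mathbf v,\mathbf x^k\rangle=\langle\mathbf v,\mathbf q^k-\mathbf q^{k-1}\rangle_{\rm d},\qquad
\|\mathbf q^k-\mathbf q^{k-1}\|_{\rm d}^2=\tfrac1\alpha\|\mathbf x^k\|_{I-\tilde W}^2. \tag{14}
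$$
Also by (3), $\mathbf s^k=-\mathbf q^k-\frac1\alpha\tilde W\mathbf r^k$. Since $\langle\mathbf q^k,\mathbf x^\star\rangle=0$,
$$
a^k(\mathbf x^\star)=\tilde f^{k-1}(\mathbf x^k)+\langle\mathbf q^k,\mathbf x^k\rangle+\langle\mathbf r^k,\mathbf x^k-\mathbf x^\star\rangle_{\rm p}. \tag{15}
$$
Let $\bar{\mathbf q}^k$ and $\bar{\mathbf r}^k$ be obtained from $\mathbf q^k$ and $\mathbf r^k$ by the averaging rule (4). Barred quantities with index $0$, and $b^0$, occur below only with coefficient zero.

**Lemma 1.** *Under Assumptions 1–5, for any admissible $\{m_k\}$ and any choice of the points $\hat{\mathbf x}^k$,*
$$
\sum_{k=1}^N\Phi_k\le\tfrac12\|\mathbf q^0-\mathbf q^\star\|_{\rm d}^2+\sum_{k=1}^N\varepsilon_k-J,
$$
*where $J=\sum_{k=1}^N\langle m_k\mathbf r^k-(m_k-1)\bar{\mathbf r}^{k-1},\mathbf x^k-\mathbf x^\star\rangle_{\rm p}$.*

*Proof.* For $k\ge2$, the gradient of $b^{k-1}$ is $-\bar{\mathbf q}^{k-1}-\frac1\alpha\tilde W\bar{\mathbf r}^{k-1}$. Assumption 5 at $\mathbf x^k$ therefore gives
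$$
b^{k-1}(\mathbf x^\star)\le\tilde f^{k-1}(\mathbf x^k)+\langle\bar{\mathbf q}^{k-1},\mathbf x^k\rangle+\langle\bar{\mathbf r}^{k-1},\mathbf x^k-\mathbf x^\star\rangle_{\rm p}. \tag{16}
$$
Rule (4) can be written as
$$
kb^k-(k-1)b^{k-1}=m_ka^k-(m_k-1)b^{k-1}. \tag{17}
$$
Evaluate (17) at $\mathbf x^\star$ and sum over $k$. The left side becomes $Nb^N(\mathbf x^\star)\le Nf^\star$. Applying (15) and (16) to the right side yields
$$
\sum_{k=1}^N\Big(G(\mathbf x^k)+\langle\mathbf q^k-\mathbf q^\star,\mathbf x^k\rangle+(m_k-1)\langle\mathbf q^k-\bar{\mathbf q}^{k-1},\mathbf x^k\rangle\Big)\le\sum_{k=1}^N\varepsilon_k-J. \tag{18}
$$

Put $Q_k=\|\mathbf q^k-\mathbf q^{k-1}\|_{\rm d}^2$. By (14),
$$
2\sum_{k=1}^N\langle\mathbf q^k-\mathbf q^\star,\mathbf x^k\rangle\ge\sum_{k=1}^NQ_k-\|\mathbf q^0-\mathbf q^\star\|_{\rm d}^2 .
$$
Next, put $A_1=0$ and $A_k=\|\mathbf q^k-\bar{\mathbf q}^{k-1}\|_{\rm d}^2$ for $k\ge2$. Then $\|\mathbf q^k-\bar{\mathbf q}^k\|_{\rm d}^2=(1-\tau_k)^2A_k$, and (14) gives, for $k\ge2$,
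$$
2\langle\mathbf q^k-\bar{\mathbf q}^{k-1},\mathbf x^k\rangle=Q_k+A_k-(1-\tau_{k-1})^2A_{k-1}.
$$
Concavity, $m_1=1$ and $1/k\le\tau_k\le1$ imply
$$m_k-1\ge(1-\tfrac1k)(m_{k+1}-1)\ge(1-\tau_k)^2(m_{k+1}-1).$$
Thus each $A_k$ has a nonnegative total coefficient in (18). The left side of (18) is therefore at least
$$\sum_{k=1}^N\Big(G(\mathbf x^k)+\tfrac{m_k}2Q_k\Big)-\tfrac12\|\mathbf q^0-\mathbf q^\star\|^2_{\rm d}.$$
By (14), the summand equals $\Phi_k$. ∎

### B. Proof of Theorem 1

Here $\mathbf r^k=\Delta^k$.

*Step 1: $2V_k\le R^2$ for all $k$.* Let
$$c_k=f^\star-a^k(\mathbf x^\star)\ge0,\qquad\Theta_k=\tfrac12\|\Delta^k\|_{\rm p}^2+\tfrac1{2\alpha}\|\mathbf x^k\|^2_{I-\tilde W}.$$
By (14) and (15),
$$
V_k-V_{k-1}+\Theta_k+G(\mathbf x^k)+c_k=\varepsilon_k. \tag{19}
$$
Suppose that $V_k>V_{k-1}$. Then (13) with $m=1$ gives
$$
0\le\Phi(\mathbf x^k)+c_k<\sqrt nM\|\Delta^k\|-\tfrac\rho{2\alpha}\|\Delta^k\|^2\le\Gamma .
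$$
Hence $\|\mathbf x^k-\mathbf x^\star\|\le D$, $c_k\le\Gamma$ and $\|\Delta^k\|\le2\alpha\sqrt nM/\rho$.

From $a^k\le f$ and Assumption 1 at $\mathbf x^\star$, every $\mathbf h$ satisfies
$$
\langle\mathbf s^k+\mathbf q^\star,\mathbf h\rangle\le c_k+\sqrt nM\|\mathbf h\|+\tfrac L2\|\mathbf h\|^2 .
$$
Optimizing over $\mathbf h$ and using $\alpha L\le1$ and $\rho\le1$, we obtain
$$\|\mathbf s^k+\mathbf q^\star\|\le\sqrt nM+\sqrt{2L\Gamma}\le2\sqrt nM/\rho.$$
It follows that $\|\mathbf q^k-\mathbf q^\star\|\le\|\mathbf s^k+\mathbf q^\star\|+\|\Delta^k\|/\alpha\le4\sqrt nM/\rho$. Thus $2V_k\le D^2/\alpha+32\Gamma/(\sigma\rho)$ whenever $V_k>V_{k-1}$, and the claim follows by induction.

*Step 2: $\|\bar{\mathbf r}^k\|_{\rm p}\le2\tau_kR$.* Define $\mathbf o^1=\mathbf x^0$ and $\mathbf o^k=\kappa_k\mathbf o^{k-1}+(1-\kappa_k)\mathbf x^{k-1}$, with $\kappa_k$ from (5). Since $(1-\tau_k)\tau_{k-1}=\tau_k\kappa_k$, induction gives $\bar{\mathbf r}^k=\tau_k(\mathbf x^k-\mathbf o^k)$. The point $\mathbf o^k$ is a convex combination of iterates, so Step 1 gives the claim.

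*Step 3: Summation.* Since $\{m_k\}$ is nondecreasing, summation by parts gives
$$
\sum_{k=1}^Nm_k\langle\Delta^k,\mathbf x^k-\mathbf x^\star\rangle_{\rm p}\ge\sum_{k=1}^N\tfrac{m_k}2\|\Delta^k\|_{\rm p}^2-\tfrac{m_N}2R^2 .
$$
Combining this with Lemma 1 and Steps 1–2, we obtain for any admissible sequence
$$
\sum_{k=1}^N\Phi_k\le\sum_{k=1}^N\Big(\varepsilon_k-\tfrac{m_k}2\|\Delta^k\|_{\rm p}^2\Big)+R^2\Big(\frac{1+m_N}2+2\sum_{k=1}^{N-1}(m_{k+1}-1)\tau_k\Big). \tag{20}
$$
For the sequence in the theorem, $\beta k^{1/3}\le m_k\le1+\beta k^{1/3}$ and $m_{k+1}-1\le\beta k^{1/3}$. By (13), the first sum on the right is at most $2\Gamma N^{2/3}/\beta$. With $y=\beta N^{1/3}$, the factor multiplying $R^2$ is at most $1+\frac{13}2y+3y^2\le5+7y^2$. This proves (8).

For nested models, (8) holds for all $\beta$ simultaneously. If $\Gamma>0$, take $\beta=(\Gamma/R^2)^{1/3}\le1$. If $\Gamma=0$, let $\beta\to0$. This proves (9). ∎

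### C. Proof of Theorem 2

(a) The iterates are bounded by Step 1 above. As in Kelley's argument [21], $\min_{j<k}\|\mathbf x^k-\mathbf x^j\|\to0$, since otherwise a bounded set would contain infinitely many uniformly separated points. Nestedness makes (12) valid for all $j<k$, so $\varepsilon_k\to0$.

Let $v_k$ be the minimum of $V_k$ over the closed set of KKT pairs. Applying (19) with a pair that attains $v_{k-1}$ gives
$$
v_k+\Theta_k\le v_{k-1}+\varepsilon_k. \tag{21}
$$
Choose a subsequence along which $v_k$ tends to $\limsup_kv_k$ and $(\mathbf x^k,\mathbf q^k)$ converges to some $(\mathbf x,\mathbf q)$. By (21), $\Theta_k\to0$ along this subsequence. Hence $(I-\tilde W)\mathbf x=0$ and $\mathbf s^k\to-\mathbf q$. Passing to the limit in
$$
f(\mathbf y)\ge a^k(\mathbf y)=f(\mathbf x^k)-\varepsilon_k+\langle\mathbf s^k,\mathbf y-\mathbf x^k\rangle \tag{22}
$$
gives $-\mathbf q\in\partial f(\mathbf x)$. Thus $(\mathbf x,\mathbf q)$ is a KKT pair and $\limsup_kv_k=0$.

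(b) Each agent has finitely many possible cuts. For large $k$, every $\ell_i^k$ has therefore appeared before, so $\varepsilon_k=0$. By (22), $\mathbf s^k\in\partial f(\mathbf x^k)$.

We use Robinson's theorem [22]: if the graph of a set-valued map $\mathcal T$ is a finite union of polyhedra and $\mathcal T^{-1}(0)\neq\emptyset$, then there is a $C$ such that $\operatorname{dist}(z,\mathcal T^{-1}(0))\le C\|w\|$ whenever $w\in\mathcal T(z)$ is sufficiently small.

Apply it to $\mathcal T(\mathbf x,\mathbf q)=(\partial f(\mathbf x)+\mathbf q,\ (I-\tilde W)\mathbf x)$ with $\mathbf q\in\mathcal R$, whose zeros are the KKT pairs. For large $k$, the set $\mathcal T(\mathbf x^k,\mathbf q^k)$ contains $(-\tilde W\Delta^k/\alpha,\ (I-\tilde W)\mathbf x^k)$. The squared norm of this element is $O(\Theta_k)$, which tends to zero by (a) and (21). Hence $v_k\le C'\Theta_k$ for some $C'>0$ and all large $k$. Then (21) gives $(1+1/C')v_k\le v_{k-1}$.

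(c) The linearization error of $f_i$ at distance $t$ is at most $Ct^{1+\nu}$. For every $L>0$, this is at most $Mt+\frac L2t^2$ for some $M$, which proves the first claim.

Moreover, $\varepsilon_k\le nC\|\Delta^k\|^{1+\nu}$. Maximizing over $\|\Delta^k\|$ gives
$$\varepsilon_k-\tfrac{m_k}2\|\Delta^k\|^2_{\rm p}=O\big(m_k^{-(1+\nu)/(1-\nu)}\big).$$
Take $m_k=k^\gamma$ with $\gamma=\frac{1-\nu}{3-\nu}$. Both terms on the right of (20) are then $O(N^{2\gamma})$, and $2\gamma-1=-\frac{1+\nu}{3-\nu}$. ∎

### D. Proof of Theorem 3

We have $\mathbf r^1=\mathbf x^1-\mathbf x^0$ and, by (5), $\mathbf r^k=(\mathbf x^k-\mathbf x^0)-\kappa_k(\mathbf x^{k-1}-\mathbf x^0)$ for $k\ge2$. Induction gives $\bar{\mathbf r}^k=\tau_k(\mathbf x^k-\mathbf x^0)$. Set $m_0=1$. The analogue of (17) for $\bar{\mathbf r}^k$ yields
$$
m_k\mathbf r^k-(m_k-1)\bar{\mathbf r}^{k-1}=k\bar{\mathbf r}^k-(k-1)\bar{\mathbf r}^{k-1}=m_{k-1}\Delta^k+(m_k-m_{k-1})(\mathbf x^k-\mathbf x^0).
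$$
With $X_k=\|\mathbf x^k-\mathbf x^\star\|_{\rm p}^2$, it follows that
$$
\begin{aligned}
2J&\ge\sum_{k=1}^N\Big(m_{k-1}\big(X_k-X_{k-1}+\|\Delta^k\|_{\rm p}^2\big)+(m_k-m_{k-1})(X_k-X_0)\Big)\\
&=m_N(X_N-X_0)+\sum_{k=1}^Nm_{k-1}\|\Delta^k\|_{\rm p}^2 .
\end{aligned}
$$
Lemma 1 and (13) now give
$$
\sum_{k=1}^N\Phi_k\le\tfrac12\|\mathbf q^0-\mathbf q^\star\|_{\rm d}^2+\tfrac{m_N}2X_0+\Gamma\sum_{k=1}^N\frac1{m_{k-1}}.
$$
For $m_k=\sqrt k$, the last sum is at most $2\sqrt N$, which proves (10). ∎

### E. Proof of Theorem 4

We construct points $x^0,\dots,x^{\bar N}$ with $\bar N\ge N$ and attach an affine function $\ell^k$, called a *piece*, to each $x^k$. They will satisfy:

- **(I)** $\ell^j(x^k)\le\ell^k(x^k)$ for all $j,k$.
- **(II)** For $k\ge1$, $x^{k-1}-x^k$ is a convex combination of the gradients of those pieces $\ell^j$, $j<k$, that attain $\max_{j<k}\ell^j(x^k)$.

Property (I) will make $\ell^k$ a valid cut at $x^k$. Property (II) is (11) for the full cutting-plane model.

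The trajectory has $P$ phases. Each phase walks out along a chain of new coordinates, as in classical lower bounds [18], raises the minimum of the model slightly, and walks back.

*Parameters.* For $p=1,\dots,P$, let
$$K_p=2(P+p-1),\qquad\delta_p=1/K_p\le\tfrac14,\qquad T_p=SK_p^2.$$
Define the levels $h_1=0$ and $h_{p+1}=h_p+\delta_p^2$, and let $E_p=h_p+\delta_p$. For $K\ge2$ we have $\frac1K-\frac1{K^2}\ge\frac1{K+2}$. Therefore
$$
\tfrac14\ge E_1\ge\dots\ge E_P,\qquad E_P-h_{P+1}\ge\tfrac1{4P}. \tag{23}
$$
The variable $x$ consists of two scalars $t,t'$ and one block in $\mathbb R^{T_p}$ for each phase. All constructed points have $t'=0$.

*Start.* Let $x^0,x^1,x^2$ have $t=\frac12,-\frac12,0$, respectively, and all other coordinates zero. Attach $\ell^0=t$ and $\ell^1=-t$. Then (II) holds for $k=1,2$, and phase 1 starts at $x^2$.

Phase $p$ changes only block $p$, and its pieces depend only on that block. We maintain the following invariant, which holds for $p=1$.

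> At the first point of phase $p$, all earlier pieces have value at most $h_p$, and $0$ is a convex combination of the gradients of those with value exactly $h_p$.

The earlier pieces keep their values at all later points.

*One phase.* Drop the index $p$ and denote the block by $y\in\mathbb R^T$. Define
$$
Y_k=\delta\sum_{j=1}^ke_j\quad(0\le k\le T),\qquad\zeta=\delta^2\sum_{j=1}^Kje_j,
$$
$$
Z_K=Y_T-\zeta,\qquad Z_k=Z_{k-1}-\delta e_k\quad(K<k\le T).
$$
Note that $\|\zeta\|^2=\delta(1+\delta)(2+\delta)/6\in[\delta/3,\delta/2]$. The block visits $Y_0,\dots,Y_T,Z_K,\dots,Z_T$ in this order, and the point with block $Z_T$ is the first point of the next phase.

With the convention $y_0=\delta$, attach the following pieces.

| Point | Attached piece |
|---|---|
| $Y_j$, $0\le j<K$ | $u_j(y)=h+y_j-y_{j+1}$ |
| $Y_j$, $K\le j<T$ | $u_j(y)=h+\delta^2+(1-\delta)y_j-y_{j+1}$ |
| $Y_T$ | $v(y)=h+\delta+(\delta-\delta^2)\langle\zeta,y-Y_T\rangle/\lVert\zeta\rVert^2$ |
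| $Z_{j-1}$, $K<j\le T$ | $w_j(y)=h+\delta^2+(1-\delta)y_j$ |

Each piece equals $E=h+\delta$ at its own point, and its gradient has norm at most $\sqrt2$.

*Property (II) on the way out.* At $Y_{k+1}$, the pieces $u_0,\dots,u_k$ all equal $h$. By the invariant, $0$ is also in the convex hull of the active gradients. For $k<K$,
$$-\delta e_{k+1}=\delta\sum_{j=0}^k\nabla u_j,$$
and these weights sum to $(k+1)\delta\le1$. For $k\ge K$,
$$-\delta e_{k+1}=(1-\delta)(-\delta e_k)+\delta\nabla u_k,$$
so (II) follows by induction on $k$.

*Property (II) on the way back.* At every $Z_k$ we have $y_j=\delta-j\delta^2$ for $j\le K$, and $0=y_K\le y_{K+1}\le\dots\le y_T$. Hence $v$, $u_0,\dots,u_{K-1}$ and $w_{K+1},\dots,w_k$ equal $h+\delta^2$, and no previously attached piece is larger.

Since $-e_j=\sum_{i<j}\nabla u_i$ for $1\le j\le K$, the vector $-\zeta$ is a nonnegative combination of $\nabla u_0,\dots,\nabla u_{K-1}$. As $\nabla v$ is a positive multiple of $\zeta$,
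$$
0\in\operatorname{conv}\{\nabla v,\nabla u_0,\dots,\nabla u_{K-1}\}. \tag{24}
$$
The steps satisfy
$$
Y_T-Z_K=\frac{\|\zeta\|^2}{\delta-\delta^2}\nabla v,\qquad Z_{k-1}-Z_k=\frac\delta{1-\delta}\nabla w_k .
$$
Both coefficients lie in $[0,1]$, so (24) gives (II). At $Z_T$, (24) also gives the invariant with level $h+\delta^2$.

*Property (I).* Let $x^{\bar N}$ be the end point of phase $P$, and attach $\ell^{\bar N}=E_P+t'$ to it.

We first check that every piece of a phase is at most $E$ on all blocks visited in that phase. At $Y_k$, we have $u_j=h$ for $j<k$ and $u_j\le h+\delta^2$ for $j>k$. At $Z_k$, all $u_j\le h+\delta^2$. Finally, $v\le E$ and $w_j\le E$ because $y\le Y_T$ coordinatewise.

Now consider a point whose attached piece belongs to phase $p$, and so has value $E_p$. Earlier pieces are at most $h_p$. Pieces of a later phase $p'$ are evaluated at $Y_0=0$, so they are at most $E_{p'}\le E_p$. Likewise, $\ell^{\bar N}=E_P\le E_p$.

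At $x^0$ and $x^1$, the attached piece has value $\frac12\ge E_1$. At $x^{\bar N}$, all other pieces are at most $h_{P+1}\le E_P$. This proves (I).

*The function.* Define
$$
\varphi(x)=\max\Big\{\max_{0\le k\le\bar N}\ell^k(x),\ \|x\|-\sqrt{S+1}\Big\}.
$$
Each finished block has squared norm at most $K_p\delta_p^2\le\frac1{2P}$, and the current block has squared norm at most $T_p\delta_p^2=S$. Thus $\|x^k\|^2\le S+\frac12$, and (I) gives $\varphi(x^k)=\ell^k(x^k)$.

The points are distinct, so we may let the oracle return $\nabla\ell^k$ at $x^k$. By (II), the method generates exactly $x^0,\dots,x^{\bar N}$, and $\bar N\ge\sum_pT_p\ge4SP^3$.

Let $x^\star$ be $x^{\bar N}$ with $t'$ changed to $-1$. Then $\|x^\star\|^2\le\frac32$, $\|x^\star-x^0\|<2$ and $\varphi(x^\star)=h_{P+1}$. By (24), $x^\star$ is a minimizer, so (a) follows from (23). Every point in the span of the iterates has $t'=0$ and hence value at least $E_P$. Together with (23), this proves (b). ∎
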